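\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\F{\mathcal F}
\def\Y{\mathcal Y}
\def\En{\mathcal E}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\Reg{\mathcal R}
\def\Jn{\overline J^{\natural}}
\def\one{\mathbf 1}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title[Ergodic quadratic control without uniform stabilizability]
{Ergodic Optimal Quadratic Control for an Affine Equation with Stationary
Coefficients, without Uniform Stabilizability}
\author{Claude}
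\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the long run average of the cost $\langle SX,X\rangle+|u|^2$,
$S\ge0$, for an affine equation with state and control dependent noise. The
random coefficients are stationary or periodic over an ergodic shift, and they
satisfy only local conditions along each path. With no stabilizability or
detectability assumption, the optimal cost of a stationary problem is almost
surely a lower bound for the average cost of every control. If this optimal cost
is finite and the value matrix $P$ of the homogeneous problem is almost surely
finite, the bound is attained almost surely from every initial state. Under a
further moment condition it is also the optimal expected cost and the vanishing
discount limit, for initial states with $\E\langle Px,x\rangle<\infty$. For
bounded stationary coefficients, coercive $S$ and no additive noise,
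$P\in L^2$ is enough. Earlier results require $P\in L^\infty$, and the exponent
$2$ cannot be lowered.
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the ergodic control of the equation
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t+f_t)\,dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t+\sigma^i_t)\,dW^i_t,
\qquad X_0=x,
\end{equation}
with running cost $|\sqrt{S_t}X_t|^2+|u_t|^2$, when the coefficients are
stationary or periodic random processes. The main result is Theorem \ref{main}.

Quadratic problems with random coefficients are usually solved through backward
stochastic Riccati equations, see \cite{Bi,Tang} for a finite horizon and
\cite{GT,GM1} for an infinite one. Extending the work of Tessitore \cite{Te},
Guatteri and Masiero \cite[Theorems 3.3 and 3.5]{GM2} proved that for stationary
coefficients and $\sigma=0$
\begin{equation}\label{GM}
\min_u\,\liminf_{\alpha\downarrow0}\,
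2\alpha\,\E\int_0^\infty e^{-2\alpha t}\big[|\sqrt{S_t}X_t|^2+|u_t|^2\big]dt=\Jn ,
\end{equation}
where $\Jn$ is the least value of $\E\int_0^1[|\sqrt{S_t}X_t|^2+|u_t|^2]dt$ over
stationary pairs $(X,u)$. They showed that $\Jn$ is the vanishing discount limit
as well. Three uniform conditions are imposed there: the coefficients are
bounded, $S\ge\beta I$ with $\beta>0$, and the value matrix $P$ of the
homogeneous infinite horizon problem is bounded. The last one is uniform
stabilizability.

Wu and Zhang \cite{WZ} treat bounded random periodic coefficients and closed loop
controls, under mean square exponential stabilizability. The most general result
for random coefficients that we know of is due to Lin and Touzi \cite{LT}. They
allow additive noise, non stationary coefficients and general averaging kernels,
but they keep the three uniform conditions. All these results concern expected
costs. Uniform stabilizability is a severe restriction in a random environment.
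It already fails for a scalar integrator whose control is switched off while an
Ornstein--Uhlenbeck factor is large (Example \ref{exOU}).

Here the coefficients are periodic over an ergodic shift, which includes the
stationary case. No moments are required of them, and $S\ge0$ may be degenerate.
The stationary problem is posed over the pairs whose \emph{output}
$y=(\sqrt SX,u)$ is periodic. We obtain the following.

First, with no stabilizability or detectability assumption, the stationary problem
has a unique optimal output $y^\natural$ whenever $\Jn<\infty$. Moreover, for
every initial state and every control,
\[
\liminf_{T\to\infty}\frac1T\int_0^T|y_t|^2dt\ \ge\ \Jn\qquad\text{almost surely.}
\]
When $\Jn<\infty$, the excess over $\Jn$ is exactly the lower limit of the
averages of $|y-y^\natural|^2$.

Second, if $\Jn<\infty$ and $P$ is merely finite almost surely, then from every
initial state there is a control whose average cost converges to $\Jn$ almost
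surely. This control is therefore optimal path by path. It is also optimal for
the expected cost conditional on $\F_0$.

Third, under one more moment condition (Hypothesis \ref{Hmom}) the same control
solves \eqref{GM}, and the vanishing discount limit is $\Jn$, provided that
$\E\langle Px,x\rangle<\infty$. If the other assumptions of \cite{GM2} are kept,
the moment condition holds as soon as
\[
\E|P|^2<\infty ,
\]
see Corollary \ref{cor}. For every $p<2$ we construct coefficients of the same
kind with $P\in L^p$ and $\Jn<\infty$, for which the left hand side of \eqref{GM}
is infinite (Proposition \ref{sharp}).

We do not cover the non stationary coefficients of \cite{LT}, nor the indefinite
weights studied for constant coefficients in \cite{MWY}. Our proofs use no Riccati
equation, and we do not claim that one is solvable in this generality.

Several ingredients are known from other settings. For almost sure optimality in
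Markovian problems see \cite{Pr,DDT,Ar}. Non uniform conditions for discrete time
Riccati recursions with stationary coefficients appear in \cite{Bo}. The
comparison of convex dynamic problems with an optimal stationary program is
classical in mathematical economics \cite{AE}. The combination of the ergodic
theorem with the martingale law of large numbers is used in \cite{Al,vH}, for
decisions that do not drive a state equation. The projection in Lemma
\ref{closed} and the convex combinations in Lemma \ref{trunc} follow standard
devices of arbitrage theory \cite{DS}. The optimal control is the stationary one
plus an optimal correction of the initial error, as in \cite{GM2}. The main
technical point is Lemma \ref{sublinear}, which controls this correction although
its expected total cost is not assumed to be finite.

\section{Linear quadratic control in the stationary and periodic case}

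Let $(\Omega,\F,\Pr)$ be a complete probability space with a filtration
$(\F_t)_{t\ge0}$ satisfying the usual conditions, and let $W$ be a
$d$-dimensional $(\F_t)$-Brownian motion. We write $\E_k=\E[\,\cdot\,|\F_k]$.
Conditional expectations of nonnegative variables may be infinite. We fix an
invertible, bimeasurable, measure preserving and \emph{ergodic} map
$\theta:\Omega\to\Omega$ such that
\begin{equation}\label{shift}
\{\theta^{-1}F:F\in\F_t\}=\F_{t+1},\qquad W_t\circ\theta=W_{t+1}-W_1,\qquad t\ge0 .
\end{equation}

\begin{definition}
A process $\phi$ is \emph{periodic} if $\phi_{t+1}=\phi_t\circ\theta$ for a.e.\
$(t,\omega)$. We speak of the \emph{stationary case} when the following holds.
There is a group $(\theta_s)_{s\in\R}$ of measure preserving maps, with
$\theta_1=\theta$, which satisfies \eqref{shift} with any $s\ge0$ in place of
$1$. The map $s\mapsto\xi\circ\theta_s$ is continuous in probability for every
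random variable $\xi$. Each coefficient $\phi$ satisfies
$\phi_t=\phi_0\circ\theta_t$ a.s., for every $t\ge0$.
\end{definition}

The shift of a two-sided Brownian motion, used in \cite{GM2}, has these
properties. The state takes values in $\R^n$ and the control in $\R^m$. The next
hypothesis is in force throughout the paper.

\begin{hypothesis}\label{Hgen}\
\begin{enumerate}
\item[A1)] $A,B,C^i,D^i,f,\sigma^i,S$ are progressively measurable and periodic.
\item[A2)] $S$ is symmetric and nonnegative.
\item[A3)] Almost surely, $|A|+|f|+|S|+|B|^2+\sum_i(|C^i|^2+|\sigma^i|^2)$ is
locally integrable in time, and each $D^i$ is locally essentially bounded in time.
\end{enumerate}
\end{hypothesis}

An \emph{initial state} is any $\F_0$-measurable random vector. A \emph{control}
is any progressively measurable process whose paths are a.s.\ locally square
integrable. Let $\Phi$ be the continuous invertible solution of
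$d\Phi=A\Phi\,dt+\sum_iC^i\Phi\,dW^i$, $\Phi_0=I$. The solution of \eqref{state} is
\begin{equation}\label{voc}
\begin{split}
X_t=\Phi_tx&+\Phi_t\int_0^t\Phi_s^{-1}\Big(B_su_s+f_s-\sum_iC^i_s(D^i_su_s+\sigma^i_s)\Big)ds\\
&+\Phi_t\sum_i\int_0^t\Phi_s^{-1}(D^i_su_s+\sigma^i_s)\,dW^i_s .
\end{split}
\end{equation}
We call $(X,u)$ a \emph{trajectory} and $y^{x,u}=(\sqrt SX,u)$ its \emph{output}.
Let $\Y$ be the set of all outputs, over all initial states and controls. It is an
affine space. It contains $\one_Fy+\one_{F^c}y'$ whenever $y,y'\in\Y$ and
$F\in\F_0$. By \eqref{shift} it is stable under
$y\mapsto y_{\cdot+k}\circ\theta^{-k}$ for integers $k\ge0$.

\begin{lemma}\label{closed}
Let $0<T\le\infty$. Suppose that $y^j\in\Y$ converge to $y$ in probability in
$L^2(0,T')$, for every finite $T'\le T$. Then $y$ coincides on $[0,T)$ with an
element of $\Y$. If all the $y^j$ come from the initial state $0$, this element
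can be taken to come from $0$.
\end{lemma}

\begin{proof}
Write $y^j=y^{x^j,u^j}$. The controls $u^j$ converge to a control $u$, which we
set equal to $0$ after $T$. By \eqref{voc} and A3), the states starting from $0$
with controls $u^j$ converge in probability, uniformly on each $[0,T']$. Hence
$y^{0,u^j}\to y^{0,u}$, and this proves the last assertion.

It also follows that $\sqrt S\Phi x^j$ converges. Passing to a subsequence, we may
assume that it converges a.s.\ in $L^2(0,T\wedge l)$ for each integer $l\ge1$. Set
\[
O_l=\int_0^{T\wedge l}\Phi_t^*S_t\Phi_t\,dt,\qquad
O=\sum_{l\ge1}\frac{2^{-l}\,O_l}{1+|O_l|+\sup_j\langle O_lx^j,x^j\rangle},\qquad
G=\E_0O .
\]
The variables $\sup_{i,j\ge k}\langle O(x^i-x^j),x^i-x^j\rangle$ are at most $4$
and decrease a.s.\ to $0$ as $k\to\infty$. Taking $\E_0$, we find that
$G^{1/2}x^j$ is a.s.\ a Cauchy sequence. Let $\Pi$ be the orthogonal projection
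onto the range of $G$, which is $\F_0$-measurable. Then $\Pi x^j$ converges a.s.\
to an initial state $x$. For $\eta=x^j-\Pi x^j$ we have
$\E_0\langle O\eta,\eta\rangle=\langle G\eta,\eta\rangle=0$, so
$\sqrt S\Phi\eta=0$ a.e.\ on $[0,T)$. Therefore
$\sqrt S\Phi x^j=\sqrt S\Phi\Pi x^j\to\sqrt S\Phi x$, and $y=y^{x,u}$ on $[0,T)$.
\end{proof}

The stationary problem and the finite horizon problem with free initial state have
the values
\[
\Jn=\inf\Big\{\E\int_0^1|y_t|^2dt:\ y\in\Y\text{ periodic}\Big\},\qquad
v_N=\inf_{y\in\Y}\E\int_0^N|y_t|^2dt ,
\]
where $\inf\emptyset=\infty$. If $S>0$, an output is periodic exactly when the
pair $(X,u)$ is.

\begin{theorem}\label{staz}
We have $v_N/N\to\Jn$ in $[0,\infty]$ as $N\to\infty$. If $\Jn<\infty$, it is
attained by a unique periodic output $y^\natural$. In the stationary case,
$y^\natural_{t+s}=y^\natural_t\circ\theta_s$ a.e., for every $s\ge0$.
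\end{theorem}

\begin{proof}
Clearly $v_N\le N\Jn$. Suppose that $\lambda=\liminf v_N/N$ is finite. Choose
$N_j\to\infty$ and $y^j\in\Y$ such that $a_j=\E\int_0^{N_j}|y^j_t|^2dt$ satisfies
$a_j/N_j\to\lambda$. With $M_j=N_j-\lfloor\sqrt{N_j}\rfloor$, define
\[
\bar y^j_t=\frac1{M_j}\sum_{k=0}^{M_j-1}y^j_{t+k}\circ\theta^{-k}.
\]
Then $\bar y^j\in\Y$. For integers $0\le i<\lfloor\sqrt{N_j}\rfloor$, convexity
and telescoping give
\[
\E\int_i^{i+1}|\bar y^j_t|^2dt\le\frac{a_j}{M_j},\qquad
\E\int_i^{i+1}|\bar y^j_{t+1}\circ\theta^{-1}-\bar y^j_t|^2dt\le\frac{4a_j}{M_j^2}.
\]
So a subsequence converges weakly in every $L^2(\Omega\times[0,T])$ to a periodic
process $y$ with $\E\int_0^1|y_t|^2dt\le\lambda$. By Mazur's lemma and a diagonal
choice, convex combinations of the $\bar y^j$ converge strongly in each of these
spaces. Lemma \ref{closed} gives $y\in\Y$. Hence $\Jn\le\lambda$, the limit
exists, and the infimum is attained. Uniqueness follows from strict convexity. In
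the stationary case $y^\natural_{\cdot+s}\circ\theta_{-s}$ is a periodic output
with the same cost, so it equals $y^\natural$.
\end{proof}

In particular, in the setting of \cite{GM2} our $\Jn$ is the stationary value
appearing in \eqref{GM}. When $\Jn<\infty$ we fix a trajectory
$(X^\natural,u^\natural)$ with output $y^\natural$. The next lemma is what allows
us to handle controls with no moments.

\begin{lemma}\label{trunc}
Let $v_{N,R}=\inf_{y\in\Y}\E\big[R\wedge\int_0^N|y_t|^2dt\big]$. Then
$v_{N,R}\uparrow v_N$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $v=\sup_Rv_{N,R}\le v_N$. We may assume $v<\infty$. Choose $y^j\in\Y$ such
that $c_j=\int_0^N|y^j_t|^2dt$ satisfies $\E[2^j\wedge c_j]\le v+1/j$. Then
$\Pr(c_j>2^j)\le(v+1)2^{-j}$. The processes $\tilde y^j=\one_{\{c_j\le2^j\}}y^j$
have squared norm at most $v+1/j$ in $L^2(\Omega\times[0,N])$. By Mazur's lemma
there are convex combinations of $\tilde y^j,\tilde y^{j+1},\dots$ which converge
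strongly, as $j\to\infty$, to some $y$ of squared norm at most $v$. The same
combinations of $y^j,y^{j+1},\dots$ belong to $\Y$. They agree with the former
outside $\bigcup_{i\ge j}\{c_i>2^i\}$, so they converge to $y$ in probability in
$L^2(0,N)$. Lemma \ref{closed} gives $v_N\le v$.
\end{proof}

We turn to \emph{homogeneous} trajectories, that is, those of \eqref{state} with
$f=\sigma=0$. The output of a trajectory started at a time $k>0$ is extended by
zero to $[0,k)$. We use the notation
\[
(z,z')=\int_0^\infty\langle z_t,z'_t\rangle dt,\qquad \En(z)=(z,z),\qquad
\|z\|^2=\E\,\En(z),
\]
and $(\Theta^kz)_t=\one_{\{t\ge k\}}z_{t-k}\circ\theta^k$. Let $\N_k$ be the
linear space of outputs of homogeneous trajectories that start from $0$ at time
$k$. Note that $\N_{k+1}\subset\N_k$.

\begin{hypothesis}\label{Hfc}
For each vector $e_i$ of the standard basis of $\R^n$, some homogeneous
trajectory starting from $e_i$ has an output $z^i$ with $\E_0\En(z^i)<\infty$
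a.s.
\end{hypothesis}

The finite cost condition of \cite{GM2,LT} asks in addition that $\E_0\En(z^i)$
be bounded.

\begin{lemma}\label{reg}
Assume Hypothesis \ref{Hfc}. For every initial state $\eta$ there is a unique
homogeneous trajectory from $\eta$ whose output $z^\eta$ minimizes $\E_0\En$. It
has the following properties.
\begin{enumerate}
\item[(a)] $z^\eta=\sum_i\eta_iz^{e_i}$ and
$\E_0\En(z^\eta)=\langle P\eta,\eta\rangle$, where $P$ is a finite, symmetric,
nonnegative, $\F_0$-measurable matrix.
\item[(b)] For $z\in\N_0$ we have
$\E_0\En(z^\eta+z)=\E_0\En(z^\eta)+\E_0\En(z)$ in $[0,\infty]$. If
$\|z\|<\infty$, then $\E_0(z^\eta,z)=0$.
\item[(c)] For $\F_k$-measurable $\eta$ put
$z^{k,\eta}=\Theta^kz^{\eta\circ\theta^{-k}}$, and let $\Reg_k$ be the set of all
these outputs. If $z\in\Reg_k$ and $l\ge k$, then
$z\one_{[l,\infty)}\in\Reg_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
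By Lemma \ref{closed} with $f=\sigma=0$, the space
$\mathcal H=\{z\in\N_0:\|z\|<\infty\}$ is closed in $L^2(\Omega\times\R_+)$. Put
$w=(1+\sum_i\E_0\En(z^i))^{-1}$. Let $q^i$ be the orthogonal projection of $wz^i$
on $\mathcal H$, and define $z^{e_i}=z^i-q^i/w$. This is a homogeneous output from
$e_i$, and $\E_0\En(z^{e_i})<\infty$. Since $\mathcal H$ is stable under
multiplication by $\one_F$, $F\in\F_0$, we get $\E_0(z^{e_i},z)=0$ for
$z\in\mathcal H$.

Define $z^\eta$ by (a), and $P_{ij}=\E_0(z^{e_i},z^{e_j})$. For $z\in\N_0$, apply
the orthogonality to $z\one_{\{\E_0\En(z)\le R\}}$ and let $R\to\infty$. This
proves (b) on $\{\E_0\En(z)<\infty\}$. On the complement both sides are infinite.
Every homogeneous output from $\eta$ has the form $z^\eta+z$ with $z\in\N_0$, so
$z^\eta$ is the unique minimizer. By \eqref{shift}, the same statements hold for
$z^{k,\eta}$ with $\E_k$ and $\N_k$.

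For (c) we may take $k=0$. Let $X$ be the state corresponding to $z=z^\eta$, and
let $z'=z\one_{[l,\infty)}-z^{l,X_l}\in\N_l$. Property (b) at time $l$ gives
$\E_0\En(z)=\E_0\En(z-z')+\E_0\En(z')$. At time $0$ it gives
$\E_0\En(z-z')\ge\E_0\En(z)$. As $\E_0\En(z)$ is finite, $z'=0$.
\end{proof}

The set $\Reg_k$ is stable under linear combinations with $\F_k$-measurable
coefficients. Taking expectations in (b) at time $k$, we obtain
\begin{equation}\label{pyth}
\|z+z'\|^2=\|z\|^2+\|z'\|^2\ \text{ in }[0,\infty]\qquad
\text{if }z\one_{[k,\infty)}\in\Reg_k,\ z'\in\N_k .
\end{equation}

\section{Ergodic control}

As in \cite{LLT,LT}, fix a nonincreasing right continuous function
$K:[0,\infty)\to[0,\infty)$ with integral $1$, and set
\[
\M_\alpha(y)=\alpha\int_0^\infty K(\alpha t)|y_t|^2dt,\qquad\alpha>0 .
\]
The choice $K(t)=2e^{-2t}$ gives the discounted cost in \eqref{GM}, and
$K=\one_{[0,1)}$ gives the time average over $[0,1/\alpha]$. We consider three
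criteria,
\[
J_\alpha=\M_\alpha\ \ \text{(pathwise)},\qquad
J_\alpha=\E_0\M_\alpha\ \ \text{(conditional)},\qquad
J_\alpha=\E\M_\alpha\ \ \text{(mean)}.
\]
The second is computed from a jointly measurable version of $\E_0|y_t|^2$. All
limits in $\alpha$ are taken as $\alpha\downarrow0$.

The measure $\nu=-dK$ on $(0,\infty)$ is finite, and $\int s\,\nu(ds)=1$. For
$g\ge0$ and $I(T)=\int_0^Tg_t\,dt$ we have
\begin{equation}\label{abel}
\alpha\int_0^\infty K(\alpha t)g_t\,dt=\int_{(0,\infty)}\alpha I(s/\alpha)\,\nu(ds).
\end{equation}
By Fatou's lemma, the lower limit of \eqref{abel} is at least
$\liminf_{T\to\infty}I(T)/T$. By dominated convergence, if $I(T)/T$ has a finite
limit, then \eqref{abel} has the same limit.

We use three classical facts, see \cite{Kr,Pe}.
\begin{itemize}
\item (Birkhoff) For $\phi\in L^1$, $M^{-1}\sum_{k<M}\phi\circ\theta^k\to\E\phi$
a.s.\ and in $L^1$.
\item (Hopf) If $Q$ is a positive linear contraction of $L^1$ of a probability
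space and $Q1=1$, then $M^{-1}\sum_{k<M}Q^k\phi$ converges a.s.\ for
$\phi\in L^1$.
\item (Kac) If $\Pr(G)>0$ and $\tau=\min\{k\ge1:\theta^k\omega\in G\}$, then
$\tau<\infty$ a.s., and for every measurable $\phi\ge0$
\begin{equation}\label{kac}
\sum_{k\ge0}\E\big[\one_{G\cap\{\tau>k\}}\,\phi\circ\theta^k\big]=\E\phi .
\end{equation}
\end{itemize}

\begin{proposition}\label{lower}
For each of the three criteria and each $y\in\Y$, $\liminf J_\alpha(y)\ge\Jn$ a.s.
For the conditional and the mean criteria there are $\ell_\alpha$, not depending
on $y$, such that $J_\alpha(y)\ge\ell_\alpha$ and $\liminf\ell_\alpha\ge\Jn$ a.s.
\end{proposition}

\begin{proof}
Fix integers $N,R\ge1$ and let
$\mu=\essinf_{y\in\Y}\E_0\big[R\wedge\int_0^N|y_t|^2dt\big]$. Outputs can be
pasted along events of $\F_0$, so this family is directed downwards and
$\E\mu=v_{N,R}$. Given $y\in\Y$, put $c_k=R\wedge\int_k^{k+N}|y_t|^2dt$. Since
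$y_{\cdot+k}\circ\theta^{-k}\in\Y$, we have $\E_kc_k\ge\mu\circ\theta^k$. Hence
\begin{equation}\label{block}
N\int_0^{M+N}|y_t|^2dt\ \ge\ \sum_{k<M}c_k\ \ge\
\sum_{k<M}\mu\circ\theta^k+\sum_{k<M}(c_k-\E_kc_k).
\end{equation}
Along each residue class modulo $N$, the variables $c_k-\E_kc_k$ are bounded
martingale differences. So the last sum is $o(M)$ a.s., and Birkhoff's theorem
gives
\[
\liminf_{T\to\infty}\frac1T\int_0^T|y_t|^2dt\ge\frac{v_{N,R}}N\qquad\text{a.s.}
\]
Let $R\to\infty$ and then $N\to\infty$. Lemma \ref{trunc}, Theorem \ref{staz} and
\eqref{abel} yield the pathwise assertion.

Next let $b_M=\essinf_{y\in\Y}\E_0\int_0^M|y_t|^2dt$. Applying $\E_0$ to
\eqref{block} gives $Nb_{M+N}\ge\E_0\sum_{k<M}\mu\circ\theta^k$. By Birkhoff's
theorem and conditional dominated convergence, $\liminf b_M/M\ge v_{N,R}/N$ a.s.
Thus $\liminf b_M/M\ge\Jn$ a.s. By \eqref{abel} and Fatou's lemma,
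$\ell_\alpha=\int\alpha b_{\lfloor s/\alpha\rfloor}\nu(ds)$ has the required
properties. For the mean criterion use $v_M$ in place of $b_M$.
\end{proof}

\begin{proposition}\label{excess}
Suppose that $\Jn<\infty$. For each of the three criteria and each $y\in\Y$,
almost surely,
\begin{equation}\label{exc}
\begin{split}
\liminf J_\alpha(y)&=\Jn+\liminf J_\alpha(y-y^\natural),\\
\limsup J_\alpha(y)&=\Jn+\limsup J_\alpha(y-y^\natural).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
We first check that $J_\alpha(y^\natural)\to\Jn$. With
$\phi=\int_0^1|y^\natural_t|^2dt$ we have
$\int_k^{k+1}|y^\natural_t|^2dt=\phi\circ\theta^k$. The mean case is then
immediate from \eqref{abel}, and the pathwise case follows from Birkhoff's
theorem. For the conditional case apply Hopf's theorem to
$Q\psi=\E_0[\psi\circ\theta]$ on $L^1(\F_0)$. Since
$\E_0[\phi\circ\theta^k]=Q^k\E_0\phi$, the averages of $\E_0[\phi\circ\theta^k]$
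converge a.s. Their $L^1$ limit is $\E\phi=\Jn$.

Now let $z=y-y^\natural$, and let $\varepsilon\in(0,1)$ be rational. Both
$y^\natural\pm\varepsilon z$ belong to $\Y$. By Proposition \ref{lower},
\[
\delta_\alpha=\max_\pm\big(J_\alpha(y^\natural)-J_\alpha(y^\natural\pm\varepsilon z)\big)^+
\longrightarrow0\qquad\text{a.s.}
\]
When $J_\alpha(z)<\infty$ we can expand
$J_\alpha(y^\natural+sz)=J_\alpha(y^\natural)+2s\gamma_\alpha+s^2J_\alpha(z)$.
Taking $s=\pm\varepsilon$ gives
$2|\gamma_\alpha|\le\varepsilon J_\alpha(z)+\delta_\alpha/\varepsilon$. Taking
$s=1$, we conclude that
\[
(1-\varepsilon)J_\alpha(z)-\delta_\alpha/\varepsilon\ \le\
J_\alpha(y)-J_\alpha(y^\natural)\ \le\
(1+\varepsilon)J_\alpha(z)+\delta_\alpha/\varepsilon .
\]
This also holds when $J_\alpha(z)=\infty$, because then $J_\alpha(y)=\infty$. Let
$\alpha\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

Suppose that Hypothesis \ref{Hfc} holds and $\Jn<\infty$. For an initial state
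$x$, let $\widehat u^x$ be the sum of $u^\natural$ and of the optimal homogeneous
control from $x-X^\natural_0$. Its output from $x$ is
\begin{equation}\label{opt}
\widehat y^x=y^\natural+z^{x-X^\natural_0}.
\end{equation}

To prove that $\widehat u^x$ is optimal in the mean we need a moment condition.
By a \emph{response} we mean the output of a trajectory from $0$ of equation
\eqref{state} with $(f,\sigma)$ replaced by $(f,\sigma)\one_{[0,1)}$. A response
$g$ is \emph{regulated} if $g\one_{[1,\infty)}\in\Reg_1$.

\begin{hypothesis}\label{Hmom}
Hypothesis \ref{Hfc} holds. Moreover, there are a response $h$ and a finite
$\F_0$-measurable variable $\rho\ge1$ such that $\E[\rho\,\En(h)]<\infty$ and
\[
\langle P\eta,\eta\rangle\le\rho\,\E_0\int_0^1|z^\eta_t|^2dt
\qquad\text{for every initial state }\eta .
\]
\end{hypothesis}

Thus $\En(h)$ is the cost of absorbing one period of forcing, and $\rho$ plays the
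role of a relaxation time. Replacing $h$ after time $1$ by the optimal
continuation does not increase $\E_1\En(h)$. So we may and do take $h$ regulated.
Put $\kappa=(\rho\,\E_0\En(h))^{1/2}$, which belongs to $L^2$. For a response $g$
we write $g^k=\Theta^kg$.

\begin{lemma}\label{super}
Assume Hypothesis \ref{Hmom}. Let $g$ be a regulated response with
$\|g\|<\infty$, and let $F_k\in\F_k$ for $k\ge0$. Then
$Y^M=\sum_{k<M}\one_{F_k}g^k$ satisfies $\|Y^M\|\le a+2b$, where
\[
a^2=\sum_{k<M}\E\big[\one_{F_k}\En(g)\circ\theta^k\big],\qquad
b^2=\sum_{k<M}\E\big[\one_{F_k}\kappa^2\circ\theta^k\big].
\]
\end{lemma}

\begin{proof}
Since $g-h\in\N_0$ has finite norm, Lemma \ref{reg}(b) and the Cauchy--Schwarz
inequality give
\[
|\E_0(g,z^\eta)|=|\E_0(h,z^\eta)|\le\kappa\Big(\E_0\int_0^1|z^\eta_t|^2dt\Big)^{1/2}.
\]
By Lemma \ref{reg}(c), $Y^k\one_{[k,\infty)}\in\Reg_k$. We can therefore apply
this inequality, shifted by $k$, to $(g^k,Y^k)$. We get
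\[
\|Y^M\|^2=a^2+2\sum_{k<M}\E\big[\one_{F_k}(g^k,Y^k)\big]
\le a^2+2b\Big(\sum_{k<M}\E\int_k^{k+1}|Y^k_t|^2dt\Big)^{1/2}.
\]
On $[k,k+1)$ we have $Y^k=Y^M-\one_{F_k}g^k$, so the last factor is at most
$\|Y^M\|+a$. Thus $\|Y^M\|^2-a^2\le2b(\|Y^M\|+a)$, which is the claim.
\end{proof}

\begin{lemma}\label{sublinear}
Assume Hypothesis \ref{Hmom}. Then $\Jn\le9\,\E[\rho\,\En(h)]<\infty$. Moreover,
$r=z^{X^\natural_0}$ satisfies
\[
\lim_{T\to\infty}\frac1T\,\E\int_0^T|r_t|^2dt=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bound on $\Jn$.} On $[0,M]$ the process $\sum_{k<M}h^k$
coincides with an element of $\Y$. Lemma \ref{super} with $F_k=\Omega$ gives
$v_M\le M(\|h\|+2\|\kappa\|_{L^2})^2\le9M\E\kappa^2$. Now use Theorem \ref{staz}.

\emph{Step 2: a response built from $y^\natural$.} Let $r^k=z^{k,X^\natural_k}$.
On $[k,\infty)$ the trajectories $(X^\natural,u^\natural)$ and
$\Theta^k(X^\natural,u^\natural)$ have the same output. Their difference is a
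homogeneous trajectory from $X^\natural_k-X^\natural_0\circ\theta^k$ with zero
output, and it is therefore optimal. By linearity, $r^k=\Theta^kr$. Define
\[
g=y^\natural\one_{[0,1)}+r^1-r .
\]
This is a regulated response, and
\begin{equation}\label{tele}
\sum_{k<M}g^k=y^\natural\one_{[0,M)}+r^M-r .
\end{equation}

\emph{Step 3: $\|g\|<\infty$.} The variable
$V=\langle PX^\natural_0,X^\natural_0\rangle$ is a.s.\ finite, and
$\E_k\En(r^k)=V\circ\theta^k$. Choose $R$ such that $G=\{V\le R\}$ has positive
probability. Let $\tau$ be as in \eqref{kac}, and let
$F_k=G\cap\{\tau>k\}\in\F_k$. By \eqref{tele},
\[
\sum_{k\ge0}\one_{F_k}g^k=\one_G\big(y^\natural\one_{[0,\tau)}+r^\tau-r\big).
\]
Here $\|\one_Gy^\natural\one_{[0,\tau)}\|^2=\Jn$ by \eqref{kac}. Also
$\|\one_Gr\|^2\le R$. Since $V\circ\theta^k\le R$ on $\{\tau=k\}\in\F_k$, we have
$\|\one_Gr^\tau\|^2\le R$ as well. So this sum has finite norm. By Lemma
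\ref{super}, \eqref{kac} and Fatou's lemma,
\[
\Big\|\sum_{k\ge0}\one_{F_k}h^k\Big\|\le\|h\|+2\|\kappa\|_{L^2}<\infty .
\]

Let $e=g-h\in\N_0$, $e^k=\Theta^ke$ and $\Sigma_l=\sum_{k\ge l}\one_{F_k}e^k$. We
have just shown that $\|\Sigma_0\|<\infty$. The sums are finite on bounded time
intervals, so $\Sigma_{l+1}\in\N_{l+1}$. Since $g$ and $h$ are regulated,
$\one_{F_l}e^l\one_{[l+1,\infty)}\in\Reg_{l+1}$. Hence \eqref{pyth} gives
\[
\|\Sigma_l\|^2=\|\one_{F_l}e^l\|^2+\|\Sigma_{l+1}\|^2 .
\]
Summing over $l$ and using \eqref{kac} once more,
\[
\|e\|^2=\sum_{l\ge0}\|\one_{F_l}e^l\|^2\le\|\Sigma_0\|^2<\infty .
\]
Therefore $\|g\|<\infty$.

\emph{Step 4: conclusion.} Now let $R$ be arbitrary and $F=\{V>R\}\in\F_0$. On
$[0,M)$, \eqref{tele} reads $r=y^\natural-\sum_{k<M}g^k$. Since
$\|\one_{F^c}r\|^2\le R$,
\[
\|r\one_{[0,M)}\|\le\sqrt R+\|\one_Fy^\natural\one_{[0,M)}\|
+\Big\|\sum_{k<M}\one_Fg^k\Big\| .
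\]
By Step 3, Lemma \ref{super} applies to $g$ with $F_k=F$. The $L^1$ convergence in
Birkhoff's theorem then gives
\[
\limsup_{M\to\infty}\frac{\|r\one_{[0,M)}\|}{\sqrt M}
\le\Pr(V>R)^{1/2}\Big((\Jn)^{1/2}+\|g\|+2\|\kappa\|_{L^2}\Big).
\]
Let $R\to\infty$.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Assume Hypothesis \ref{Hgen}.
\begin{enumerate}
\item[(i)] For every initial state $x$, every control $u$ and each of the three
criteria,
\[
\liminf J_\alpha(y^{x,u})\ge\Jn\qquad\text{a.s.}
\]
If $\Jn<\infty$, then \eqref{exc} holds. In particular, almost surely,
$J_\alpha(y^{x,u})\to\Jn$ if and only if $J_\alpha(y^{x,u}-y^\natural)\to0$.

\item[(ii)] Assume also Hypothesis \ref{Hfc} and $\Jn<\infty$. For every initial
state $x$, the control $\widehat u^x$ is optimal for the pathwise and the
conditional criteria:
\[
\lim\M_\alpha(\widehat y^x)=\lim\E_0\M_\alpha(\widehat y^x)=\Jn\qquad\text{a.s.}
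\]
Moreover, $\essinf_u\E_0\M_\alpha(y^{x,u})\to\Jn$ a.s.\ along every sequence
$\alpha\downarrow0$.

\item[(iii)] Assume also Hypothesis \ref{Hmom}. Then $\Jn<\infty$, and for every
initial state with $\E\langle Px,x\rangle<\infty$,
\begin{equation}\label{mean}
\lim_{\alpha\downarrow0}\,\inf_u\E\M_\alpha(y^{x,u})
=\min_u\,\liminf_{\alpha\downarrow0}\E\M_\alpha(y^{x,u})
=\lim_{\alpha\downarrow0}\E\M_\alpha(\widehat y^x)=\Jn .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Propositions \ref{lower} and \ref{excess}.

For (ii), \eqref{opt} and Lemma \ref{reg} show that
$\E_0\En(\widehat y^x-y^\natural)$ is a.s.\ finite. Hence so is
$\En(\widehat y^x-y^\natural)$. Since $\M_\alpha(z)\le\alpha K(0)\En(z)$, we get
$J_\alpha(\widehat y^x-y^\natural)\to0$ for both criteria, and (i) applies. The
essential infimum lies between $\ell_\alpha$ and $\E_0\M_\alpha(\widehat y^x)$.

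For (iii), write $\widehat y^x-y^\natural=z^x-r$. We have
$\|z^x\|^2=\E\langle Px,x\rangle<\infty$. Lemma \ref{sublinear} and \eqref{abel}
then give $\E\M_\alpha(\widehat y^x-y^\natural)\to0$. By (i),
$\E\M_\alpha(\widehat y^x)\to\Jn$. The other equalities follow from the bound
$\E\M_\alpha(y^{x,u})\ge\ell_\alpha$.
\end{proof}

In case (iii) we have $\E\int_0^T|\widehat y^x_t|^2dt=O(T)$, so $\widehat u^x$ has
finite discounted cost for every $\alpha>0$, as required in \cite{GM2}. Some
assumption is needed in (ii). If $S=I$ and all the other coefficients vanish, then
$\Jn=0$, but the average cost from $x$ is at least $|x|^2$.

\begin{corollary}\label{cor}
Suppose that all the coefficients are bounded, that $S\ge\beta I$ with $\beta>0$,
and that Hypothesis \ref{Hfc} holds. Assume one of the following:
\begin{enumerate}
\item[(a)] we are in the stationary case, $\sigma=0$ and $\E|P|^2<\infty$;
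\item[(b)] $\E|P|^p<\infty$ for some $p>2$.
\end{enumerate}
Then Hypothesis \ref{Hmom} holds. In particular $\Jn<\infty$, and \eqref{mean}
holds whenever $\E\langle Px,x\rangle<\infty$, hence for every deterministic $x$.
\end{corollary}

\begin{proof}
Let $(X,u)$ be the trajectory with output $z^\eta$. On an event of $\F_0$ where
$\eta$ and $P$ are bounded, $X$ and $u$ are square integrable. The stochastic
integrals in the equation are then martingales, so
\[
\eta=\E_0\Big[X_t-\int_0^t(A_sX_s+B_su_s)\,ds\Big].
\]
Integrating over $t\in[0,1]$ gives $|\eta|^2\le c\,\E_0\int_0^1|z^\eta_t|^2dt$,
where $c$ depends only on $\beta$ and on the bounds of $A$ and $B$. So we can take
$\rho=1+c|P|$. It remains to construct $h$.

In case (b), use the control $0$ on $[0,1]$ and the optimal homogeneous control
afterwards. The state $X$ on $[0,1]$ has bounded moments of every order, and
\[
\E[\rho\,\En(h)]\le\E\Big[\rho\Big(\int_0^1|\sqrt{S_t}X_t|^2dt
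+(|P|\circ\theta)\,|X_1|^2\Big)\Big]<\infty
\]
by H\"older's inequality.

In case (a), let $Z$ be the optimal homogeneous trajectory from $f_0$. It belongs
to $L^2(\Omega\times\R_+)$. For $s\in[0,1]$ put
$Z^s_t=(X^s_t,u^s_t)=\one_{\{t\ge s\}}Z_{t-s}\circ\theta_s$, and call its output
$\zeta^s$. The map $s\mapsto Z^s$ is continuous in $L^2(\Omega\times\R_+)$, and
\[
X^s_t=\one_{\{t\ge s\}}f_s+\int_0^t(AX^s+Bu^s)\,dt'
+\sum_i\int_0^t(C^iX^s+D^iu^s)\,dW^i .
\]
The two integrals are bounded linear operators on the progressively measurable
elements of $L^2(\Omega\times[0,T])$. We may therefore integrate the identity over
$s\in[0,1]$, and we find that $h=\int_0^1\zeta^s\,ds$ is a response. Since
$\E[\En(\zeta^s)|\F_s]=\langle Pf_0,f_0\rangle\circ\theta_s$, Jensen's inequality
gives
\[
\E[\rho\,\En(h)]\le\int_0^1\E\big[\rho\,\langle Pf_0,f_0\rangle\circ\theta_s\big]ds
\le\|f\|_\infty^2\,\|\rho\|_{L^2}\|P\|_{L^2}<\infty .\qedhere
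\]
\end{proof}

Under the assumptions of \cite{GM2} the matrix $P$ is bounded. So case (a)
contains \eqref{GM} and the vanishing discount limit, for all $x\in L^2(\F_0)$.

\section{Examples}

In this section $\Omega$ is the two-sided Wiener space with its shift, $\F_t$ is
generated by the increments of $W$ up to time $t$, and $n=m=1$, $S=1$,
$C=D=\sigma=0$.

\begin{example}\label{exOU}
Let $d=1$ and $\xi_t=\int_{-\infty}^te^{s-t}dW_s$. Take $A=0$, $f=1$ and
$B_t=\one_{\{|\xi_t|\le1\}}$. The homogeneous state cannot move before $\xi$ enters
$[-1,1]$. So $P$ is at least the conditional mean of the entrance time, which is
unbounded in $\xi_0$, and the results of \cite{GM2,LT} do not apply. On the other
hand, the feedback $u=-BX$ gives
\[
P\le2\,\E_0\int_0^\infty\exp\Big(-2\int_0^tB_s\,ds\Big)dt .
\]
The Ornstein--Uhlenbeck generator minus $4\cdot\one_{[-1,1]}$ is self-adjoint in
$L^2$ of the invariant law, with compact resolvent and a strictly negative top
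eigenvalue. By the Feynman--Kac formula, $\E\exp(-4\int_0^tB_sds)$ decays
exponentially. Hence $P\in L^2$ and Corollary \ref{cor}(a) applies.
\end{example}

The exponent in Corollary \ref{cor}(a) is the best possible.

\begin{proposition}\label{sharp}
Let $1\le p<2$, $d=2$ and $B=0$. There are stationary coefficients with
$|A|,|f|\le1$ such that Hypothesis \ref{Hfc} holds, $\E P^p<\infty$ and
$\Jn<\infty$, while
\[
\lim_{\alpha\downarrow0}\,\inf_u\E\M_\alpha(y^{x,u})=\infty
\qquad\text{for every }x\in\R .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ with $p(1+\varepsilon)<2$. Let $\pi$ be the probability
on the integers $l\ge0$ with $\pi_l$ proportional to $(1+l)^{-4-\varepsilon/2}$.
It has a finite third moment.

\emph{The environment.} Call $s\in\R$ a \emph{candidate} if $W^1$ attains its
maximum over $[s-2,s]$ at $s-1$. The candidates form an adapted stationary point
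process of positive intensity. They are more than $1$ apart, because distinct
local maxima of $W^1$ have distinct values a.s. Give each candidate the mark
$L_s=\psi(W^2_s-W^2_{s-1})$, where $\psi$ maps the standard normal law to $\pi$.
Given $W^1$, the marks are independent with law $\pi$.

Call a candidate $s$ \emph{active} if $s'+6L_{s'}<s$ for all earlier candidates
$s'$. Given $W^1$, this event is independent of $L_s$, and its probability is at
least $\prod_{j\ge1}\pi\{l:6l\le j\}>0$. So the active points with mark $l$ have
intensity $\gamma\pi_l$, for some $\gamma\in(0,1]$. The intervals $[s,s+6L_s)$
with $s$ active are disjoint. We call them \emph{cycles}.

Outside the cycles put $A=-1$ and $f=Y=0$. On a cycle with mark $l\ge1$, let $t$
be the time elapsed since its start, and let $a=\frac{1+\varepsilon}2\log l\le l$.
Put
\[
A=\one_{[2l,2l+a)}(t)-\one_{[2l+a,6l)}(t),\quad
f=\one_{[0,l)}(t)-\one_{[l,2l)}(t),\quad Y=\min(t,2l-t)^+ .
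\]
These processes are adapted and stationary. Moreover $\dot Y=AY+f$, and
$\E Y_0^2=\frac23\gamma\sum_l\pi_ll^3$ is finite. Hence $\Jn<\infty$.

\emph{Moments of $P$.} Here $\Phi_t=\exp\int_0^tA_sds$. From any point of a cycle
to its end, the average of $A$ is at most $-1/3$. So $\Phi_t\le e^{-t/3}$ at every
$t\ge0$ that is not interior to a cycle. A cycle with mark $l$ starting at $s\ge0$
therefore contributes at most $e^{-2s/3}(2l+e^{2a})\le3e^{-2s/3}l^{1+\varepsilon}$
to $\int_0^\infty\Phi_t^2dt$. Let $L_*$ be the mark of the cycle containing $0$,
with $L_*=0$ if there is none. Let $s_0<s_1<\cdots$ be the nonnegative candidates,
so that $s_j\ge j$. Then
\[
\int_0^\infty\Phi_t^2dt\le\frac32+3L_*^{1+\varepsilon}
+3\sum_{j\ge0}e^{-2j/3}L_{s_j}^{1+\varepsilon}.
\]
Each $L_{s_j}$ has law $\pi$, and $\Pr(L_*=l)=6\gamma l\pi_l$ for $l\ge1$. Since
$1+p(1+\varepsilon)<3$, the right hand side belongs to $L^p$. So Hypothesis
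\ref{Hfc} holds, and $P=\E_0\int_0^\infty\Phi_t^2dt\in L^p$.

\emph{The expected cost.} Whatever the control, $X_t=Y_t+\Phi_t(x-Y_0)$. Let
$l\ge l_0=\max(1,4|x|)$. With probability $\gamma\pi_ll/2$, the origin lies in a
cycle with mark $l$, at an elapsed time between $l/2$ and $l$. On this event
$|x-Y_0|\ge l/4$. Consider the unit interval that follows the elapsed time $2l+a$.
It is contained in $[0,4l]$, the process $Y$ vanishes on it, and the integral of
$\Phi^2$ over it is at least $l^{1+\varepsilon}/3$. These events are disjoint for
different $l$. Therefore, for large $T$,
\[
\E\int_0^TX_t^2dt\ \ge\ \frac\gamma{96}\sum_{l_0\le l\le T/4}\pi_l\,l^{4+\varepsilon}
\ \ge\ c\,T^{1+\varepsilon/2}
\]
with $c>0$. The conclusion follows from \eqref{abel}.
\end{proof}

Theorem \ref{main}(ii) does apply to these coefficients. The optimal average cost
converges almost surely to the finite number $\Jn$, although its expectation tends
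to infinity.

\end{document}
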